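\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Exact Confidence Intervals for the Best of Several\\ Correlated Treatments: A Criterion for Gaussian Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment is selected because it has the largest of $K$ jointly normal estimates, whose covariance matrix $\Sigma$ is known and positive definite. We ask how close to the selected estimate a confidence interval can stay if its coverage must equal the nominal level at every mean vector. We assume that each covariance is smaller than the two variances involved, and we exclude one pattern of tied covariances. Under these conditions, an exact interval whose radius about the estimate has a Gaussian tail, uniformly in the means, exists if and only if no estimate is a weighted average of some of the others plus independent noise. In particular, such an interval exists for every $K$ and almost every correlation matrix. The existence proof is not constructive for $K\ge3$. Our lower bounds need no condition on $\Sigma$. The tail is never lighter than Gaussian, except for two treatments with equal variances. It is at least exponential when a weighted-average relation holds, as it does among threshold regimes in a balanced trial.
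\end{abstract}

\section{Introduction}

The expected outcome under a recommended treatment is usually estimated from the data that produced the recommendation. The estimate is then optimistic, and the usual interval may lose its coverage. Klausch et al.\ (2018) met this problem in their work on Bayesian optimal treatment regimes and found a case in which nothing is lost. For two jointly normal estimates with equal variances, the unadjusted interval for the selected mean has coverage exactly $1-\alpha$, whatever the means and the correlation; see also Benjamini et al.\ (2019). They showed that the identity fails for unequal variances, and they named more than two treatments as a direction for further work. With several treatments, correlation is the rule, because the estimates share a control group, an outcome model or patients.

The established methods give up either exactness or light tails. Intervals that condition on the selection are exact for every covariance matrix (Lee et al., 2016; Andrews et al., 2024), but their expected length is infinite (Kivaranovic and Leeb, 2021). Hybrid intervals and intervals derived from simultaneous inference stay near the estimate, but guarantee only a lower bound on coverage (Fuentes et al., 2018; Andrews et al., 2024; Zrnic and Fithian, 2024). Randomised selection allows exact intervals of bounded length (Kivaranovic and Leeb, 2020), but it changes the treatment that is recommended. Neufeld et al.\ (2026) review the conditional approach.

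In this paper we keep the selection rule and ask which covariance matrices allow an interval to be exact and to have light tails. There are two results. First, under two conditions that hold for almost every correlation matrix, we show that there is a single obstruction: one estimate is a weighted average of others plus independent noise. Without it there is an exact, equal-tailed interval whose distance from the selected estimate has a Gaussian tail. It tends to the unadjusted interval when the choice is clear, and it comes with an exactly median-unbiased estimator all of whose error moments are bounded.

Second, we prove lower bounds for all exact intervals and all positive definite covariance matrices. They show that the obstruction is real and that the Gaussian tail cannot be improved. They also show that the case of Klausch et al.\ is the only one in which an exact interval can stay within a fixed distance of the estimate.

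The main step is a Liouville theorem for plurisubharmonic functions that vanish on a set determined by the selection regions and by $\Sigma$. Several complex variables were used to construct similar tests by Linnik (1968). Our auxiliary lemmas adapt classical arguments on functions of finite order (Lelong and Gruman, 1986), and the lower bounds use one-sided versions of the argument of Hardy (1933).

Section \ref{sec:frame} gives the framework and Section \ref{sec:est} the results. Section \ref{sec:app} applies them to threshold regimes and subgroups. Proofs are in Appendix \ref{app}.

\section{Theoretical framework}\label{sec:frame}

We observe $X\sim N(\mu,\Sigma)$ in $\R^K$, $K\ge2$. The mean $\mu$ is unknown, $\Sigma$ is known and positive definite, and $\sigma_j^2=\Sigma_{jj}$. The decision is $a^*=\argmax_jX_j$, and the estimand is $\mu_{a^*}$. Minimising a loss, or subtracting a known penalty for the burden of each treatment, only changes the sign or the mean of $X$. We write $\Delta$ for the gap between the two largest estimates and ignore the null event $\Delta=0$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $d^-=\max(-d,0)$. Positive constants $c,C$ may depend on $\Sigma$ and the confidence level, but never on $\mu$.

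\subsection{Exact coverage and radius}

Let $0<\alpha<1$. An interval $I(X)$ is \emph{exact} if
\[
P_\mu\big(\mu_{a^*}\in I(X)\big)=1-\alpha\qquad\text{for all }\mu\in\R^K .
\]
Its \emph{radius} is $\rad(X)=\sup\{|t-X_{a^*}|:t\in I(X)\}$, so that its length is at most $2\rad(X)$. We put
\[
R(t)=\sup_\mu P_\mu\big(\rad(X)>t\big).
\]
The interval has a \emph{Gaussian tail} if $R(t)\le Ce^{-ct^2}$ for all $t>0$.

\subsection{Covariance structures}\label{sec:cov}

Treatment $j$ is a \emph{noisy mixture} if there are a nonempty set $T\not\ni j$ and a probability vector $\beta$ on $T$ such that $X_j-\sum_{l\in T}\beta_lX_l$ is independent of $(X_k)_{k\in T}$. Equivalently,
\begin{equation}\label{eq:mix}
\Sigma_{jk}=\sum_{l\in T}\beta_l\Sigma_{lk}\qquad\text{for all }k\in T .
\end{equation}
Our existence result uses two further conditions.
\begin{itemize}
\item[(A1)] $\Sigma_{jk}<\Sigma_{jj}$ for all $j\ne k$.
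\item[(A2)] There are no four distinct indices with
$\Sigma_{jk}=\Sigma_{jk'}=\Sigma_{j'k}=\Sigma_{j'k'}<\min(\Sigma_{jj'},\Sigma_{kk'})$.
\end{itemize}
Condition (A1) holds whenever the variances are equal. Condition (A2) holds if $K\le3$, or if the covariances of different pairs are all distinct or all equal. A noisy mixture requires the coefficients of some regression to sum to one. This is a rational equation in $\Sigma$ that fails at the identity. Hence almost every correlation matrix satisfies (A1) and (A2) and has no noisy mixture.

The same is true of independent arms with a shared control, where $\Sigma=\operatorname{diag}(s_j^2)+s_0^2\mathbf 1\mathbf 1^T$ with $s_j>0$ and $s_0\ge0$. There the regression coefficients sum to $h/(1+h)<1$, with $h=\sum_{k\in T}s_0^2/s_k^2$.

\section{Interval estimation}\label{sec:est}

\subsection{Exact intervals with a Gaussian tail}

\begin{theorem}\label{thm:up}
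Suppose that (A1) and (A2) hold and that no treatment is a noisy mixture. There are statistics $T_\gamma(X)$, $\alpha/2\le\gamma\le1-\alpha/2$, decreasing in $\gamma$, such that
\begin{itemize}
\item[(i)] $P_\mu(\mu_{a^*}\ge T_\gamma)=P_\mu(\mu_{a^*}>T_\gamma)=\gamma$ for all $\mu$;
\item[(ii)] $|T_\gamma-X_{a^*}|\le C\sqrt{1+\log_+(1/\Delta)}$;
\item[(iii)] $T_\gamma-\{X_{a^*}-\sigma_{a^*}\Phi^{-1}(\gamma)\}\to0$ as $\Delta\to\infty$.
\end{itemize}
The interval $[T_{1-\alpha/2},T_{\alpha/2}]$ is exact and equal-tailed, and it has a Gaussian tail.
\end{theorem}

In particular, $T_{1/2}$ is median-unbiased. Its error has a Gaussian tail uniformly in $\mu$, because $|X_{a^*}-\mu_{a^*}|\le\max_j|X_j-\mu_j|$.

To describe the statistics, let $v_j=\Sigma e_j/\sigma_j$, with $e_j$ the $j$th unit vector. Let $C_j=\{x:x_j=\max_kx_k\}$. By (A1), $v_j$ is an interior point of $C_j$, and the Lipschitz function
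\[
d_j(x)=\min_{k\ne j}\frac{\sigma_j(x_j-x_k)}{\Sigma_{jj}-\Sigma_{jk}}
\]
satisfies $C_j=\{d_j\ge0\}$ and $d_j(x+tv_j)=d_j(x)+t$. Write
\[
X=Y_j+Z_jv_j,\qquad Z_j=(X_j-\mu_j)/\sigma_j .
\]
Then $Y_j\sim N(\mu,\Sigma-v_jv_j^T)$ is independent of $Z_j$, and $P(a^*=j\mid Y_j)=\Phi(d_j(Y_j))$. The conditional method divides a tail probability by this selection probability. We divide instead by a weight that decays faster but has the same total expectation.

\begin{proposition}\label{prop}
Under the assumptions of Theorem \ref{thm:up}, for every $\eta>0$ there are Borel functions $\omega_j=\rho_j\Phi(d_j)$ on $\R^K$ with
\begin{equation}\label{eq:unit}
\sum_j\E_\mu\,\omega_j(Y_j)=1\qquad\text{for all }\mu .
\end{equation}
Each $\rho_j$ is continuously differentiable along the lines in direction $v_j$, and
\begin{itemize}
\item[(a)] $0<\rho_j\le1+\eta$, $\rho_j\ge1/2$ where $d_j\ge0$, and $\rho_j\to1$ uniformly as $d_j\to\infty$;
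\item[(b)] $\rho_j\le2\exp(-c_\eta d_j^2)$ where $d_j\le0$, for some $c_\eta>0$;
\item[(c)] $\partial_{v_j}\log\rho_j\ge-\eta/(1+d_j^-)$.
\end{itemize}
\end{proposition}

If $a^*=j$, we define $T_\gamma$ as the solution in $t$ of
\begin{equation}\label{eq:pivot}
\pi(X,t):=\frac{\Phi(d_j(X)-z)-\Phi(-z)}{\omega_j(X-zv_j)}=\gamma,\qquad z=\frac{X_j-t}{\sigma_j}.
\end{equation}

For two treatments the weights are explicit. Put $s_j=(\Sigma_{jj}-\Sigma_{12})/\sigma_j$ and $s^2=\Var(X_1-X_2)$, and take $\omega_j=\Phi\big(s_jd_j/\sqrt{s_j^2-\epsilon}\big)$ for a small $\epsilon>0$. The two expectations in \eqref{eq:unit} are $\Phi\big(\pm(\mu_1-\mu_2)/\sqrt{s^2-\epsilon}\big)$, and they sum to one. For more treatments such weights leave an error. Most of the appendix is devoted to removing it.

\subsection{Lower bounds}

The next theorem assumes neither (A1) nor (A2).

\begin{theorem}\label{thm:low}
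Let $I$ be any exact interval. There are constants $c,C$, which may depend on $I$, such that the following hold for all large $t$.
\begin{itemize}
\item[(i)] $R(t)\ge e^{-Ct^2}$, unless $K=2$ and $\sigma_1=\sigma_2$.
\item[(ii)] $R(t)\ge e^{-Ct}$, if some treatment is a noisy mixture.
\item[(iii)] $R(t)\ge c/t$, if $\Sigma_{jk}=\Sigma_{kk}$ for some $j\ne k$. In this case also $\sup_\mu\E_\mu\operatorname{length}(I)=\infty$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:up} and part (ii) give the criterion.

\begin{corollary}
Under (A1) and (A2), an exact interval with a Gaussian tail exists if and only if no treatment is a noisy mixture. It exists for every $K$ and almost every correlation matrix.
\end{corollary}

\section{Threshold regimes and subgroups}\label{sec:app}

Noisy mixtures are exceptional among covariance matrices, but two common designs produce them.

Consider first $m\ge2$ ordered strata, such as tumour stages. Let $U_i$ and $U_i'$ be the estimated contributions of stratum $i$ to the mean outcome under two treatments. We take them to be independent and normal with $\Var U_i=\Var U_i'=s_i^2>0$, as in a balanced trial. Regime $j$ gives the first treatment up to stratum $j$, and its estimated value is
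\[
X_j=\sum_{i\le j}U_i+\sum_{i>j}U_i',\qquad j=0,\dots,m .
\]
For $0<j<m$ put $\beta=\sum_{i\le j}s_i^2/\sum_is_i^2$. Then $X_j-(1-\beta)X_0-\beta X_m$ is uncorrelated with both $X_m-X_0$ and $X_m+X_0$, so regime $j$ is a noisy mixture. By Theorem \ref{thm:low}(ii), every exact interval for the value of the best threshold regime has at least an exponential tail. This happens although all the variances are equal, and although arbitrarily close covariance matrices allow a Gaussian tail.

Next, suppose that a study reports the larger of an effect estimate $X_1$ in a subgroup and the precision-weighted estimate $X_2$ in the whole population. Then $\Sigma_{12}=\Sigma_{22}$. By Theorem \ref{thm:low}(iii), no exact interval has an expected length that is bounded in $\mu$, even though only unconditional coverage is required.

\section{Discussion}

The cost of exact coverage after selection depends on the regression structure of the estimates. Under (A1) and (A2), finitely many regressions decide whether a Gaussian tail is attainable. When it is, the interval grows at most like $\sqrt{\log(1/\Delta)}$ near a tie.

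The results have limits. For $K\ge3$ the weights come from the Hahn--Banach theorem, so we provide neither an algorithm nor the dependence of the constants on $K$. The estimates are normal with known covariance, and coverage is unconditional. Parts (i) and (ii) of Theorem \ref{thm:low} concern the radius; they do not exclude short intervals that lie far from the estimate. Finally, we have not shown that (A1) or (A2) is necessary. Independent clusters of positively correlated treatments violate (A2), and they are a natural case to settle next.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Andrews, I., Kitagawa, T., \& McCloskey, A. (2024). Inference on winners. \emph{Quarterly Journal of Economics}, 139, 305--358.

Benjamini, Y., Hechtlinger, Y., \& Stark, P. B. (2019). Confidence intervals for selected parameters. arXiv:1906.00505.

Fuentes, C., Casella, G., \& Wells, M. T. (2018). Confidence intervals for the means of the selected populations. \emph{Electronic Journal of Statistics}, 12, 58--79.

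Hardy, G. H. (1933). A theorem concerning Fourier transforms. \emph{Journal of the London Mathematical Society}, 8, 227--231.

Kivaranovic, D., \& Leeb, H. (2020). A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.

Kivaranovic, D., \& Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{Journal of the American Statistical Association}, 116, 845--857.

Klausch, T., van de Ven, P. M., van de Brug, T., van de Wiel, M. A., \& Berkhof, J. (2018). Estimating Bayesian optimal treatment regimes for dichotomous outcomes using observational data. arXiv:1809.06679.

Lee, J. D., Sun, D. L., Sun, Y., \& Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics}, 44, 907--927.

Lelong, P., \& Gruman, L. (1986). \emph{Entire functions of several complex variables}. Springer.

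Linnik, Yu.\ V. (1968). \emph{Statistical problems with nuisance parameters}. American Mathematical Society.

Neufeld, A., Perry, R., \& Witten, D. (2026). Inference conditional on selection: A review. arXiv:2604.09779.

Ransford, T. (1995). \emph{Potential theory in the complex plane}. Cambridge University Press.

Zrnic, T., \& Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.

\endgroup

\begin{appendices}
\section{Proofs}\label{app}

We first derive Theorem \ref{thm:up} from Proposition \ref{prop}. Sections \ref{a:liou} and \ref{a:weights} prove the proposition, and the assumptions of Theorem \ref{thm:up} are in force there. Section \ref{a:low} proves Theorem \ref{thm:low} and can be read separately.

\subsection{From weights to intervals}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $\lambda=\varphi/\Phi$. We use the standard facts that $\lambda$ is decreasing, that $b+\lambda(b)\ge c/(1+b^-)$, and that $\Phi(-s-t)\le e^{-t^2/2}\Phi(-s)$ for $s,t\ge0$. Take $\eta$ so small that $(1-\alpha/2)(1+\eta)\le1-\alpha/4$.

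Fix $X$ with $a^*=j$. Put $g=d_j(X)\ge c\Delta$, $b=-z$ and $d=g+b$, so that $d$ is an increasing affine function of $t$. Then
\[
\pi=\frac{p}{\rho_j(X-zv_j)},\qquad p=1-\frac{\Phi(b)}{\Phi(d)} .
\]
By (a) and (b), $\pi\to\infty$ as $t\to-\infty$ and $\pi\to0$ as $t\to\infty$. At any solution of \eqref{eq:pivot} we have $1-p\ge\alpha/4$, and therefore
\begin{equation}\label{eq:bd}
b^-\le d^-+C_\alpha .
\end{equation}
For a standard normal $Z$, splitting $\E(Z\mid Z<d)=-\lambda(d)$ at $b$ gives
\[
\lambda(b)-\lambda(d)=p\{\lambda(b)+\E(Z\mid b<Z<d)\}\ge p\{\lambda(b)+b\}.
\]
Hence, at a solution and with $g$ fixed,
\[
-\frac{\partial\log p}{\partial d}=\frac{1-p}{p}\{\lambda(b)-\lambda(d)\}\ge\frac{c_\alpha}{1+d^-},
\]
where $c_\alpha$ depends only on $\alpha$. Take also $\eta<c_\alpha$. By (c), $\pi$ has a negative derivative at every solution. So the solution $T_\gamma$ is unique, and $t\ge T_\gamma$ if and only if $\pi(X,t)\le\gamma$. It follows that $T_\gamma$ is measurable and decreasing in $\gamma$.

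Given $Y_j$, the variable $\Phi(-Z_j)$ is uniform. Since $\gamma\rho_j\le1$,
\[
P(a^*=j,\ \mu_j\ge T_\gamma\mid Y_j)
=P\big(0<\Phi(d_j(Y_j))-\Phi(-Z_j)\le\gamma\,\omega_j(Y_j)\mid Y_j\big)=\gamma\,\omega_j(Y_j).
\]
The same holds with strict inequality. Now \eqref{eq:unit} gives (i).

If $z<0$ at the solution, then $d>0$ and $\Phi(z)\ge\Phi(d)-\Phi(b)=\gamma\omega_j\ge\gamma/4$. So $z$ is bounded below. If $d<0$, then $\lambda>1/2$ on $[b,d]$, and (b) gives $1-e^{-g/2}\le p\le2e^{-c_\eta d^2}$. Thus $(d^-)^2\le C\{1+\log_+(1/g)\}$, and \eqref{eq:bd} proves (ii). As $\Delta\to\infty$, $z$ stays bounded and $d\to\infty$. Then \eqref{eq:pivot} gives $\Phi(z)\to\gamma$, which is (iii). Finally, $P_\mu(\Delta<s)\le\sum_{j<k}P_\mu(|X_j-X_k|<s)\le Cs$. With (ii), this gives the Gaussian tail.
\end{proof}

\subsection{A Liouville theorem}\label{a:liou}

We use the following facts about a subharmonic function $h$ on $\C$ (Ransford, 1995, Chapters 2--4).
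\begin{itemize}
\item[(F1)] (Phragm\'en--Lindel\"of.) If $h\le0$ on the boundary of a sector of opening $\theta$ and $h\le o(|\zeta|^{\pi/\theta})$ inside, then $h\le0$ inside. The same holds in a strip under polynomial growth.
\item[(F2)] (Two constants.) If $h\ge0$ and $0\le s\le r$, then $h(is)\le\sup_{[-r,r]}h+(2s/r)\sup_{|\zeta|\le r}h$.
\item[(F3)] (Arcs are not thin.) The value of $h$ at the end point of an arc equals its upper limit along the arc.
\item[(F4)] If $h$ is bounded above, it is constant.
\end{itemize}

Let $V\subset\R^K$ be a subspace and $E=\R^K+iV$. Let $\PP(E)$ be the class of upper semicontinuous functions $u:E\to[0,\infty)$ that are $O(1+|z|^2)$ and plurisubharmonic on each complex affine space $x+V+iV$. Given $u_n\in\PP(E)$ with a common bound $C(1+|z|^2)$, define their \emph{upper limit} by
\[
u^*(z)=\limsup_{n\to\infty,\ E\ni z'\to z}u_n(z').
\]
The index $n\ge1$ may be an integer or a real number. For $S\subset\{1,\dots,K\}$ let $V_S$ be the span of the linearly independent vectors $v_j$, $j\in S$.

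\begin{lemma}\label{lem:tools}
Let $W$ be a subspace of $V$, let $V_S\subset V$, and let $u\in\PP(E)$.
\begin{itemize}
\item[(a)] An upper limit $u^*$ belongs to $\PP(E)$. If $O\subset\R^K$ is open and $u_n\to0$ locally uniformly on $O+iW$, then $u^*=0$ on $O+iW$.
\item[(b)] If $a\ge0$ and $u\le a(1+|z|^2)$ on $\R^K+i\R v_j$ for each $j\in S$, then $u\le Ca(1+|z|^2)$ on $\R^K+iV_S$, where $C$ depends only on $\Sigma$.
\item[(c)] If $u=0$ on $\R^K+iW$, then $u$ is invariant under translation by $W+iW$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $u^*$ is upper semicontinuous. It inherits the sub-mean inequality on circles by Fatou's lemma. Let $z\in O+iW$ and $z'=z+x+iy$, with $x\in\R^K$ and $y\in V$ small. Apply (F2), with a fixed small $r$, on the complex line through $z+x$ in direction $y$. This gives $u_n(z')\le o(1)+C|y|$, so $u^*(z)=0$.

(b) Put $\tilde u=u-a\re\sum_kz_k^2$ and $\|\sum_jy_jv_j\|_1=\sum_j|y_j|$. On the given sets, $\tilde u(x+iy)\le a(1+C\|y\|_1^2)$. We extend this inequality, with the same $C$, by induction on the number of nonzero $y_j$. If there are at least two, then $y$ lies on a segment of constant $\|\cdot\|_1$ whose end points have fewer. Take the complex line through $x+iy$ in the direction of this segment. Its points with imaginary part on the segment form a strip, and (F1) applies to it.

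(c) Fix $v\in W$ and $x+iy\in E$. The function $F(\zeta,s)=u(x+\zeta v+sy)$ is plurisubharmonic on $\C^2$ and vanishes for real $s$. Let $f(s)=1/(1-is)$. Then $f(i)=1/2$, while $\re f\le1/3$ on the upper half of the circle $|s|=2$. Apply the maximum principle on the upper half-disc to $s\mapsto F(\zeta e^{n(f(s)-1/2)},s)$. For large $n$ it gives
\[
F(\zeta,i)\le\max\{F(\zeta',s):|\zeta'|\le1,\ |s|\le2\}.
\]
By (F4), $F(\cdot,i)$ is constant.
\end{proof}

For a nonempty set $J$ of treatments and $j\in J$, let $C_j^J=\{x\in\R^K:x_j=\max_{k\in J}x_k\}$. The next lemma is the only place where (A2) and the absence of noisy mixtures are used.

\begin{lemma}\label{lem:comb}
Let $S_0$ be a proper, possibly empty, subset of $J$. There are $j\in J\setminus S_0$, $S\subset J$, $w\in V_{S_0}$ and $w'\in V_{S_0}+V_S$ such that
\begin{equation}\label{eq:comb}
-v_j+w\in C_k^J\quad\text{for all }k\in S,\qquad -v_j+w'\in C_j^J .
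\end{equation}
\end{lemma}

\begin{proof}
We first find a nonempty $T\subset J\setminus S_0$ and a vector $w_0\in V_{S_0}$ whose coordinates in $J$ are maximal exactly on $T$. If $S_0=\emptyset$, take $T=J$ and $w_0=0$. Otherwise let $p_l=(\Sigma_{lk})_{k\in S_0}$ for $l\in J$. Since \eqref{eq:mix} never holds, the convex hull of these points has a vertex $p$ different from all $p_k$, $k\in S_0$. Put $T=\{l\in J:p_l=p\}$. Choose a linear functional $q$ that exposes $p$, and let $w_0=\sum_{k\in S_0}q_k\Sigma e_k$. Its $l$th coordinate is $q\cdot p_l$, as required.

For $k\in T$, any point of $C_k^T$ is moved into $C_k^J$ by adding a large multiple of $w_0$. If $T=\{j\}$, this proves the lemma with $S=\{j\}$.

Let $|T|\ge2$. Let $m$ be the smallest covariance between two members of $T$, and put $N(l)=\{k\in T:\Sigma_{lk}=m\}$ for $l\in T$. By (A1), $\Sigma_{ll}>m$. We claim that some $N(j)$ is contained in no $N(l)$ with $l\ne j$. If not, every set that is maximal among the $N(l)$ belongs to two indices. Take a maximal set $N(j)=N(j')$, an index $k_0\in N(j)$, and a maximal set $N(k)=N(k')\supset N(k_0)$, with $j\ne j'$ and $k\ne k'$. The four covariances between $\{j,j'\}$ and $\{k,k'\}$ equal $m$, so the indices are distinct. Moreover $j'\notin N(j)$ and $k'\notin N(k)$. This contradicts (A2).

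Take this $j$ and $S=N(j)$. Then $-v_j\in C_k^T$ for all $k\in S$. Among the coordinates in $T$, the vector $w_1=-\sum_{k\in S}\Sigma e_k$ has a strict maximum at $j$. Hence $-v_j+Mw_1\in C_j^T$ for large $M$. Adding large multiples of $w_0$ gives \eqref{eq:comb}.
\end{proof}

\begin{lemma}\label{lem:liou}
If $u\in\PP(\R^K+iV_J)$ vanishes on $\inte C_j^J+i\R v_j$ for every $j\in J$, then $u=0$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Since $v_j\in\inte C_j^J$, (F3) shows that $u$ vanishes on $C_j^J+i\R v_j$, and hence on $\R^K$. For real $x$, the function $\zeta\mapsto u(x+\zeta v_j)$ therefore vanishes on the real axis and on a right half-plane. What remains is two quadrants. By (F1),
\begin{equation}\label{eq:quad}
u(x+\zeta v_j)=o(|\zeta|^2)\text{ as }|\zeta|\to\infty\quad\Longrightarrow\quad u=0\text{ on }x+\C v_j .
\end{equation}
We are given only $O(|\zeta|^2)$, and the next two steps close this gap.

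\textbf{Step 2.} Let $x^0\in\R^K$ and $S'=\{k\in J:x^0\in C_k^J\}$. We show that
\begin{equation}\label{eq:flat}
u(x^0+z)=o(|z|)\qquad\text{as }z\to0\text{ in }\R^K+iV_{S'} .
\end{equation}
By (F2), $u(z)\le C|\im z|(1+|z|)$. So the functions $nu(x^0+z/n)$, for real $n\ge1$, have an upper limit $\Theta\le C|\im z|$. By Lemma \ref{lem:tools}(a), $\Theta$ vanishes on $\inte C_k^{S'}+i\R v_k$ for $k\in S'$. Step 1, applied to $\Theta$ and $S'$, shows that $\Theta$ vanishes on each $\R^K+i\R v_k$, $k\in S'$. By Lemma \ref{lem:tools}(b) it vanishes on $\R^K+iV_{S'}$. This is \eqref{eq:flat}.

\textbf{Step 3.} Suppose that $u=0$ on $\R^K+iV_{S_0}$ for a proper subset $S_0$ of $J$. This holds for $S_0=\emptyset$, and it suffices to enlarge $S_0$. Take $j,S,w,w'$ from Lemma \ref{lem:comb}.

Let $\Psi$ be the upper limit of $n^{-2}u(nz)$ over real $n$. Then $\Psi(tz)=t^2\Psi(z)$ for $t>0$. By Lemma \ref{lem:tools}(a) and (c), $\Psi$ satisfies the hypothesis of the present lemma and is invariant under $V_{S_0}+iV_{S_0}$. For small $s>0$ put
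\[
\chi_s=e^{-i(\pi/2-s)}\sin s,\qquad h_s(\zeta)=\Psi\big(\zeta(-v_j+\chi_sw')\big).
\]
At $\zeta=e^{i(\pi/2-s)}$ the argument of $\Psi$ is
\[
(\sin s)(-v_j+w')-i(\cos s)v_j\in C_j^J+i\R v_j .
\]
So $h_s$ vanishes on the ray $\arg\zeta=\pi/2-s$. Write $w'=w_2+w_3$ with $w_2\in V_{S_0}$ and $w_3\in V_S$. By invariance, \eqref{eq:comb}, and \eqref{eq:flat} applied to $\Psi$,
\[
h_s(1)=\Psi(-v_j+w+\chi_sw_3)=o(s).
\]
The sector $0\le\arg\zeta\le\pi/2-s$ is narrower than a quadrant. By (F1) we may compare $h_s$ there with the homogeneous harmonic quadratic that has the same boundary values. For fixed $0<\theta<\pi/2$ this gives
\[
h_s(e^{i\theta})\le h_s(1)\,\frac{\sin(\pi-2s-2\theta)}{\sin2s}\longrightarrow0\qquad(s\to0).
\]
The function $\chi\mapsto\Psi(e^{i\theta}(-v_j+\chi w'))$ is subharmonic, and $\chi_s$ traces an arc ending at $0$. By (F3), $\Psi(-e^{i\theta}v_j)=0$. The same argument applies to $z\mapsto\Psi(\bar z)$. Together with Step 1, this shows that $\Psi=0$ on $\C v_j$.

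By the definition of $\Psi$, $u(x+\zeta v_j)=o(|\zeta|^2)$ for every real $x$. Now \eqref{eq:quad} and Lemma \ref{lem:tools}(b) show that $u=0$ on $\R^K+iV_{S_0\cup\{j\}}$.
\end{proof}

Compactness turns this into a uniform estimate. Put $D_j(x)=\max_kx_k-x_j$.

\begin{lemma}\label{lem:unif}
There are $\delta\in(0,1)$ and $C_0\ge1$ with the following property. Let $x^0\in\R^K$, $r(z)=1+|z-x^0|$ and $u\in\PP(\C^K)$. Suppose that, for every $j$,
\begin{equation}\label{eq:hyp}
u(z)\le r(z)^2\qquad\text{whenever }z=x+iyv_j,\ y\in\R,\ d_j(x)\ge\delta r(z).
\end{equation}
Then $u(z)\le C_0\{r(z)+D_j(x^0)\}^2$ on $\R^K+i\R v_j$, for every $j$.
\end{lemma}

\begin{proof}
Otherwise there are $\delta_n\to0$, points $x^n$ and functions $u_n$ satisfying \eqref{eq:hyp} whose best constants $N_n$ tend to infinity. Each $N_n$ is finite by the growth condition. Along a subsequence there are an index $j_0$ and points $z^n\in\R^K+i\R v_{j_0}$ with
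\[
u_n(z^n)\ge N_nt_n^2/2,\qquad t_n=1+|z^n-x^n|+D_{j_0}(x^n).
\]
We may assume that $(z^n-x^n)/t_n\to z^\infty$ and $D_j(x^n)/t_n\to b_j\in[0,\infty]$ for all $j$. The set $J=\{j:b_j<\infty\}$ contains $j_0$.

Put $\tilde u_n(z)=u_n(x^n+t_nz)/(N_nt_n^2)$. These functions have a common bound $C(1+|z|^2)$ on $\R^K+i\R v_j$ for $j\in J$. By Lemma \ref{lem:tools}(b) they have one on $\R^K+iV_J$. Their upper limit $u^*$ on that space satisfies $u^*(z^\infty)\ge1/2$.

For $j\in J$ let $O_j=\{x:x_j-b_j>x_k-b_k\text{ for all }k\in J\setminus\{j\}\}$. On a compact subset of $O_j$ we have $d_j(x^n+t_nx)\ge ct_n$ for large $n$. By \eqref{eq:hyp}, $\tilde u_n\to0$ locally uniformly on $O_j+i\R v_j$, so $u^*$ vanishes there. The sets $O_j$ are a common translate of the sets $\inte C_j^J$. Lemma \ref{lem:liou} gives $u^*=0$, a contradiction.
\end{proof}

\subsection{Existence of the weights}\label{a:weights}

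Let $\varphi_t$ be the $N(0,t)$ density, and put $P_j^tF(x)=\int F(x+sv_j)\varphi_t(s)\,ds$. For a real continuous function $f$ of compact support, and $0\le t<1$, define
\[
G=f*N(0,\Sigma),\qquad G_j^t=f*N(0,\Sigma-tv_jv_j^T),\qquad g_j=G_j^{1/2}.
\]
Because $v_j^T\Sigma^{-1}v_j=1$, these covariance matrices are positive definite. So the functions are entire, and $|G(z)|\le C_f\exp\{(\im z)^T\Sigma^{-1}(\im z)/2\}$. Below, $Z$ and $Z'$ are independent standard normal variables. Taking Fourier transforms gives
\begin{equation}\label{eq:heat}
G=P_j^tG_j^t,\qquad G_j^t(z)=\E\,G(z+i\sqrt t\,Zv_j),\qquad G_j^t=P_j^{1/2-t}g_j\quad(t<1/2).
\end{equation}
For $0<\epsilon\le1/4$, let $\psi(d)=e^{-(1+\epsilon)d^2}$ if $d<0$ and $\psi(d)=e^{-d^2/4}$ if $d\ge0$. Put
\[
\|f\|=\sum_j\int|g_j(x)|\,\psi(d_j(x))\,dx .
\]

\begin{lemma}\label{lem:slab}
There are $\epsilon$ and $C$, depending only on $\Sigma$, such that for all $f$, $j$ and $y\in\R$,
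\[
\int_{|d_j|\le1}|G(x+iyv_j)|\,dx\le Ce^{Cy^2}\|f\| .
\]
\end{lemma}

\begin{proof}
Take $\delta$ and $C_0$ from Lemma \ref{lem:unif}. Let $\mathcal B\subset\R^K$ be a ball about $0$ so small that translation by its points changes each $d_j$ by at most $\delta/2$. Put $\bar G(z)=\int_{\mathcal B}|G(z+\xi)|\,d\xi$. Its logarithm is plurisubharmonic, since $\bar G$ is a limit of sums of moduli of entire functions.

Fix $x^0$ with $|d_k(x^0)|\le2$ for some $k$. Then $d_j(x^0)\le C$ for all $j$. With $r=r(z)$ as in Lemma \ref{lem:unif}, define
\[
m(x^0)=\sum_j\int|g_j(x)|\,\psi(d_j(x))\,e^{-|x-x^0|}dx,\qquad
N=\max_j\sup_{\R^K+i\R v_j}\bar G(z)\,e^{-A\{r+D_j(x^0)\}^2}.
\]
The constant $A$ is chosen below. We will show that $N\le Cm(x^0)$, and we may assume that $N>0$.

Let $z=x+iyv_j$ with $d_j(x)\ge\delta r$. For $x'\in x+\mathcal B$ put $d=d_j(x')$, so that $\delta r/2\le d\le Cr$. We split the integral
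\[
G(x'+iyv_j)=\int G_j^\epsilon\big(x'+(t+iy)v_j\big)\varphi_\epsilon(t)\,dt
\]
at $t=-d$.

\emph{The part $t\ge-d$.} By the last identity in \eqref{eq:heat}, its modulus is at most
\[
e^{2y^2}\int|g_j(x'+sv_j)|\,H(s)\,ds,\qquad H(s)=\int_{-d}^\infty\varphi_\epsilon(t)\varphi_{1/2-\epsilon}(s-t)\,dt .
\]
We have $H(s)\le e^{-s^2}$ for all $s$, and $H(s)\le e^{-(1+2\epsilon)(d+s)^2}$ for $s<-d$. Using the first bound when $d+s\ge0$ and the second otherwise, we get
\[
H(s)\le C_\epsilon\,\psi(d+s)\,e^{-|sv_j|}\,e^{d^2}.
\]
Also $d+s=d_j(x'+sv_j)$ and $|sv_j|\ge|x'+sv_j-x^0|-|x'-x^0|$. After integration over $x'\in x+\mathcal B$, this part contributes at most $C_\epsilon m(x^0)e^{Br^2}$ to $\bar G(z)$. Here $B$ depends on $\Sigma$ but not on $\epsilon$. We enlarge $B$ so that $B\ge\max_j|v_j|^{-2}$, and we put $A=BC_0$. Then $N<\infty$ by the bound on $G$.

\emph{The part $t<-d$.} Since $x\in C_j$, we have $D_j(x^0)\le2r$. Suppose that $2A\epsilon\max_j|v_j|^2\le1/4$. By the middle identity in \eqref{eq:heat}, this part contributes at most
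\begin{align*}
\E\big[\bar G\big(z+\sqrt\epsilon(Z'+iZ)v_j\big);\ \sqrt\epsilon Z'<-\delta r/2\big]
&\le Ne^{18Ar^2}\,\E\exp\Big\{\frac{Z^2+Z'^2}{4}+\frac{Z'^2}{8}-\frac{\delta^2r^2}{32\epsilon}\Big\}\\
&\le3N\exp\Big\{\Big(18A-\frac{\delta^2}{32\epsilon}\Big)r^2\Big\}.
\end{align*}
Fix $\epsilon$ so small that this is at most $N/2$ for all $r\ge1$.

The function $u=B^{-1}\log_+\{\bar G/(C_\epsilon m(x^0)+N/2)\}$ therefore satisfies \eqref{eq:hyp}. Lemma \ref{lem:unif} gives $N\le C_\epsilon m(x^0)+N/2$, so $N\le2C_\epsilon m(x^0)$.

If $|d_j(x^0)|\le2$, then $D_j(x^0)\le C$, and we obtain $\bar G(x^0+iyv_j)\le Ce^{Cy^2}m(x^0)$. Integrate over these $x^0$ and use $\int m(x^0)\,dx^0\le C\|f\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
For small $\tau>0$ consider the linear functional
\[
\mathcal E(f)=\int f-\sum_j\int g_j\,\Phi\Big(\frac{d_j}{\sqrt{1/2-\tau}}\Big)=\sum_j\int_{C_j}(G-G_j^\tau).
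\]
The equality holds because $\Phi(d_j/\sqrt t)=P_j^t1_{C_j}$.

Write $x=b+tv_j$ with $d_j(b)=0$. Lebesgue measure then has the form $\nu(db)\,dt$. By Cauchy's theorem,
\[
\int_0^\infty\big\{G(b+tv_j)-G(b+(t+iy)v_j)\big\}\,dt=\int_0^{iy}G(b+\zeta v_j)\,d\zeta .
\]
The mean value inequality on unit discs in $\zeta$ and Lemma \ref{lem:slab} give $\int|G(b+iyv_j)|\,\nu(db)\le Ce^{Cy^2}\|f\|$. So the right side, integrated over $b$, is at most $C|y|e^{Cy^2}\|f\|$ in modulus. Put $y=\sqrt\tau Z$ and take expectations. By \eqref{eq:heat},
\[
|\mathcal E(f)|\le C\sqrt\tau\,\|f\|
\]
for all small $\tau$, with $C$ independent of $\tau$.

Thus $\mathcal E$ is a bounded functional of $(g_j)_j$ in a weighted $L^1$ space. By the Hahn--Banach theorem there are Borel functions $h_j$, with $|h_j|\le C\sqrt\tau\,\psi(d_j)$ everywhere, such that $\mathcal E(f)=\sum_j\int g_jh_j$. Since $f$ is arbitrary,
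\[
\sum_j\Big\{\Phi\Big(\frac{d_j}{\sqrt{1/2-\tau}}\Big)+h_j\Big\}*N\big(0,\Sigma-\tfrac12v_jv_j^T\big)=1 .
\]
This holds at every point, by continuity. It is \eqref{eq:unit} for
\[
\omega_j=\Phi(\kappa d_j)+q_j,\qquad\kappa=(1-\tau)^{-1/2},\qquad q_j=P_j^{1/2}h_j .
\]

It remains to check (a)--(c). Convolving $\psi$ with $\varphi_{1/2}+|\varphi_{1/2}'|$ gives a constant $\epsilon_1>0$, independent of $\tau$, such that
\[
|q_j|+|\partial_{v_j}q_j|\le C\sqrt\tau\times
\begin{cases}e^{-(1/2+\epsilon_1)d_j^2},&d_j<0,\\ e^{-d_j^2/8},&d_j\ge0.\end{cases}
\]
For $\kappa^2\le1+\epsilon_1$, both $q_j/\Phi(\kappa d_j)$ and its derivative along $v_j$ are therefore at most $C\sqrt\tau/(1+|d_j|)$ in modulus. Now
\[
\rho_j=\frac{\Phi(\kappa d_j)}{\Phi(d_j)}\Big\{1+\frac{q_j}{\Phi(\kappa d_j)}\Big\}.
\]
As a function of $d=d_j$, the first factor has logarithmic derivative $\kappa\lambda(\kappa d)-\lambda(d)$. For $d\le0$ this derivative is nonnegative, and the factor is at most $e^{-(\kappa^2-1)d^2/2}$. For $d\ge0$ the factor tends to one and the derivative to zero, uniformly, as $\tau\to0$. The factor also tends to one as $d\to\infty$. Hence (a)--(c) hold when $\tau$ is small enough.
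\end{proof}

\subsection{Lower bounds}\label{a:low}

In this section $\zeta=x+iy$ is a complex number.

\begin{lemma}\label{lem:hardy}
Let $f\not\equiv0$ be entire with $|f(\zeta)|\le3e^{by^2/2}$, and let $b'>b>0$. There is $\Lambda>1$ such that, for every large $t$, some $s\in[t,\Lambda t]$ has $|f(-s)|\ge e^{-b's^2/2}$.
\end{lemma}

\begin{proof}
The function $h(\zeta)=\log|f(-\zeta)/3|+b\re\zeta^2/2$ is subharmonic and at most $bx^2/2$. Suppose the claim fails at $t$. Then $h(x)\le-\epsilon x^2$ on $[t,r]$, where $r=\Lambda t$ and $\epsilon=(b'-b)/2$. On the quarter-disc of radius $r$ in the first quadrant, consider the harmonic functions
\[
B_0=\im\big[\zeta^2\{\log(r/\zeta)+i\pi/2\}\big],\qquad B_1=\re\zeta^4/r^2+4xy .
\]
The first equals $\pi x^2/2$ on the real side and $0$ on the imaginary side, and it is at most $\pi r^2/2$ on the arc. The second is nonnegative on the sides and at least $r^2$ on the arc. So
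\[
h\le-(2\epsilon/\pi)B_0+b'(B_1+t^2)
\]
on the boundary, and hence inside. For $|\zeta|=t$ and $\pi/8\le\arg\zeta\le3\pi/8$ this gives $h\le(C-c\log\Lambda)t^2$, with $c$ and $C$ depending only on $b$ and $b'$. Elsewhere on that circle, $h\le bt^2/2$. For a large fixed $\Lambda$, the mean of $h$ over the circle is therefore at most $-t^2$. These means are finite and nondecreasing in $t$, so $t$ cannot be large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\textbf{Part (i).} After relabelling, we find a set $T\not\ni1$ and a vector $\xi=e_1-\sum_{k\in T}\beta_ke_k$, with $\beta$ a probability vector, such that
\begin{equation}\label{eq:s}
0<s_1<s_k\quad(k\in T),\qquad s_k^2=\Var(\xi^TX\mid X_k).
\end{equation}
If two variances differ, let $\sigma_1>\sigma_2$ and $T=\{2\}$. Then $s_2^2-s_1^2=(1-\rho^2)(\sigma_1^2-\sigma_2^2)>0$, where $\rho$ is the correlation.

Otherwise $K\ge3$ and all variances equal $\sigma^2$. Regard three of the centred estimates as the vertices of a triangle in $L^2$, with acute angles at $X_2$ and $X_3$. Let $F=\beta_2X_2+\beta_3X_3$ be the foot of the altitude from $X_1$, and let $T=\{2,3\}$. The variable $\xi^TX=X_1-F$ has the same covariance $q$ with $X_2$ and with $X_3$. Its covariance with $X_1$ is $q+h^2$, where $h^2=\Var(\xi^TX)$. Since $2q+h^2=\sigma^2-\Var F>0$, we have $|q+h^2|>|q|$. This gives \eqref{eq:s}.

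Fix $b$ with $\max_{k\in T}s_k^{-2}<b<s_1^{-2}$. Let $\Pi$ be the orthogonal projection on $\xi^\perp$, and let $e'$ be the indicator vector of the indices outside $T\cup\{1\}$. For real $x$, draw
\[
\mu=xe_1-Le'+N(0,M\Pi),
\]
and put $F_k(x)=P(a^*=k,\ \mu_k\in I(X))$. By exactness, $\sum_kF_k=1-\alpha$.

For $k\in T$, the pair $(X,\mu_k)$ is a nondegenerate normal location family in $x$. Let $\iota_k$ be its Fisher information. The likelihood ratio extends $F_k$ to an entire function with $|F_k(\zeta)|\le e^{\iota_ky^2/2}$. The number $1/\iota_k$ is the smallest variance of a linear unbiased estimator of $x$, that is,
\[
1/\iota_k=\min\big\{a^T\Sigma a+M|\Pi(a+a'e_k)|^2:\ a\in\R^K,\ a_1=1,\ a'\in\R\big\}.
\]
As $M\to\infty$, this tends to the minimum under the constraint $a+a'e_k=\xi$, which is $s_k^2$. Fix $M$ so that $\iota_k\le b$ for all $k\in T$.

By Montel's theorem, $1-\alpha-\sum_{k\in T}F_k$ converges along a sequence $L\to\infty$ to an entire function $f$ with $|f(\zeta)|\le3e^{by^2/2}$. On the real axis $f=\lim F_1$, because the probability of selecting an index outside $T\cup\{1\}$ tends to zero. Also $f(x)\to1-\alpha$ as $x\to\infty$, so $f\not\equiv0$.

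Take $x=-s<0$. If $a^*=1$, then $\xi^TX\ge0$, so $\xi^T(X-\mu)\ge s$. If also $\mu_1\in I(X)$, then $\rad(X)>\delta s$ or $|X_1-\mu_1|\le\delta s$. We can write $\xi^T(X-\mu)=c_1(X_1-\mu_1)+s_1Z$ with $Z$ standard normal. For a small $\delta>0$ it follows that
\[
0\le f(-s)\le R(\delta s)+e^{-b''s^2/2},\qquad b''=(1-|c_1|\delta)^2/s_1^2>b .
\]
Apply Lemma \ref{lem:hardy} with $b<b'<b''$. Since $R$ is nonincreasing, $R(\delta t)\ge\frac12e^{-b'\Lambda^2t^2/2}$ for large $t$.

\textbf{Part (ii).} Let treatment $1$ be a noisy mixture of the treatments in $T$, with weights $\beta$. Define $\xi$ and $e'$ as before, and put $s^2=\xi^T\Sigma\xi$ and $W=\xi^TX/s$. Let $P_x$ refer to the mean $\mu=x\Sigma\xi/s-Le'$. By \eqref{eq:mix}, $\mu_k=0$ for $k\in T$ and $\mu_1=sx$. Under $P_0$ the variable $W$ is standard normal, and $dP_x/dP_0=e^{xW-x^2/2}$. Hence
\[
1-\alpha-P_x(a^*\in T,\ 0\in I)=e^{-x^2/2}\int g_L(w)e^{xw}\varphi(w)\,dw,
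\]
where $g_L(w)=1-\alpha-P_0(a^*\in T,\ 0\in I\mid W=w)$. Along a sequence $L\to\infty$, $g_L$ converges weak-$*$ to a function $g$ with $|g|\le1$. Put
\[
H(\zeta)=\int g(w)e^{-\zeta w}\varphi(w)\,dw .
\]
This function is entire and $|H(\zeta)|\le e^{x^2/2}$. It is not identically zero, since $P_x(a^*\in T)\to0$ as $x\to\infty$, uniformly in $L$.

On $\{a^*=1\}$ we have $W\ge0$. Exactness therefore gives, for $t>0$,
\begin{equation}\label{eq:H}
0\le H(t)=\lim_L\E_0\big[e^{-tW};\ a^*=1,\ -st\in I\big]\le\liminf_LP_0(a^*=1,\ -st\in I).
\end{equation}
In particular, $H(t)\le1$ and $H(t)\le R(st/2)+2e^{-ct^2}$.

Thus $|H|\le1$ on the imaginary axis and on the positive real axis. For $\eta>0$, the function $H(\zeta)e^{i\eta\zeta^2}$ has modulus at most one on the positive real axis and where $y\ge x/(4\eta)\ge0$. The sector in between is narrower than a quadrant, so the Phragm\'en--Lindel\"of principle gives the same bound there. Let $\eta\to0$ and use $H(\bar\zeta)=\overline{H(\zeta)}$. We obtain $|H|\le1$ in the right half-plane.

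Choose $x_0>0$ with $H(x_0)\ne0$. In the right half-plane slit along $[t,\infty)$, the slit has harmonic measure $(2/\pi)\arcsin(x_0/t)\ge c/t$ at $x_0$. By the two-constants theorem,
\[
\log|H(x_0)|\le(c/t)\log\sup_{[t,\infty)}H .
\]
So $R(st/2)+2e^{-ct^2}\ge e^{-Ct}$ for large $t$, which proves (ii).

\textbf{Part (iii).} This is the situation of part (ii) with $T=\{k\}$. If $W>0$, then $a^*\ne k$, so $g=1-\alpha$ on $(0,\infty)$. Split $H=H_++H_-$ according to the sign of $w$. The function $H_-$ is bounded in the left half-plane by its definition, and in the right half-plane because $H$ and $H_+$ are. It is therefore constant. It tends to zero as $x\to-\infty$, so it vanishes. Hence
\[
H(t)=(1-\alpha)\int_0^\infty e^{-tw}\varphi(w)\,dw\ge c/t\qquad(t\ge1),
\]
and $R(t)\ge c/t$ for large $t$. By \eqref{eq:H} and Fatou's lemma,
\[
\liminf_L\E_0\operatorname{length}(I)\ge s\int_1^\infty H(t)\,dt=\infty .\qedhere
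\]
\end{proof}

\end{appendices}
\end{document}
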